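# Support recovery from quadratic measurements at linear sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many sources with fixed positions and random phases can be located from the cross correlations of $N$ measurements, when the $N\times K$ measurement matrix has coherence of order $1/\sqrt N$. Moscoso, Novikov, Papanicolaou and Tsogka stated that any $M\lesssim N/\sqrt{\ln N}$ sources can be located. We show that under their hypotheses the true limit is of order $N/\ln N$, whatever decoder is used. Our main result goes past both rates under one additional deterministic condition: the columns on the support are nearly orthonormal. For every such support, a polynomial-time algorithm with $K$ real unknowns finds the support exactly when $M\ln(eK/M)\lesssim N$. For $K=O(N)$ this allows $M$ proportional to $N$, which is the best possible order. The failure probability is $\exp(-c\sqrt N)$, and additive noise is allowed. Thresholding and $\ell_1$-minimization provably fail in this regime, even on orthonormal supports.

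*Keywords:* cross correlations, support recovery, coherence, random phases, spectral reweighting

## 1 Introduction

Passive imaging systems often record correlations between receivers rather than the field itself. The field is modeled by
$$A\rho=b,\tag{1}$$
where $A\in\mathbb C^{N\times K}$ is known, $N<K$, and $\rho$ has $M$ nonzero entries. The recorded data are
$$B=bb^*\in\mathbb C^{N\times N},\tag{2}$$
and the first task is to find the support of $\rho$.

The data are linear in $X=\rho\rho^*$, but this matrix has $K^2$ entries. Moscoso, Novikov, Papanicolaou and Tsogka [1] proposed to solve only for its diagonal and to absorb the rest with their Noise Collector [2]. Their main result, Theorem 3 of the arXiv version of [1], assumes coherence $O(1/\sqrt N)$, bounded dynamic range and independent uniform phases. It asserts that any fixed support of size $M\le\alpha N/\sqrt{\ln N}$ is recovered with high probability.

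For a fixed support and a general incoherent matrix, the other polynomial-time guarantees that we know require $M\lesssim N/\ln K$. This is the range of thresholding, by Schnass and Vandergheynst [3]. It is also the range of $\ell_1$-minimization on well-conditioned supports, by Tropp [4]. Tropp [5] obtained uncertainty principles for generic signals at linear sparsity, but they give no efficient decoder. Recently Chen, Zhang, Ji, Dong and Liu [6, 7] proved that $\ell_1$-minimization reaches linear sparsity, and even the Gaussian phase transition, for large classes of structured matrices. In their work the support is uniformly random. Here, as in [1], it is fixed.

We first show that the statement in [1] cannot hold as written. Theorem 2 gives a matrix with coherence $1/\sqrt N$ for which every decoder fails on some support of size $O(N/\ln N)$. Any guarantee beyond $N/\ln N$ therefore needs a further hypothesis.

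Our main result, Theorem 3, provides such a guarantee. If the columns on the support are nearly orthonormal, the support is found in polynomial time for
$$M\lesssim \frac{N}{\ln(eK/N)}.\tag{3}$$
This range is linear in $N$ when $K=O(N)$. It exceeds the range stated in [1] when $\ln(K/N)=o(\sqrt{\ln N})$, and that of [3, 4] when $K=N^{1+o(1)}$. The failure probability also improves, from a power of $1/N$ to $\exp(-c\sqrt N)$. The gain does not come from the added hypothesis alone. Theorem 4 shows that the methods of [3, 4] break down at order $N/\ln N$ on an exactly orthonormal support.

Section 2 describes the model and Section 3 states the recovery theorems. The algorithm is given in Section 4 and compared with the standard methods in Section 5. Section 6 contains conclusions, and Appendix A contains the proofs.

## 2 Passive imaging with random phases

### 2.1 Linear data

The columns $a_1,\dots,a_K$ of $A$ have unit length. In array imaging they are the normalized responses of the array to sources at the $K$ pixels. Following [1], we write the coherence as
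$$\mu=\max_{i\ne j}|a_i^*a_j|=\frac{\Delta}{\sqrt N}.$$
Set $G=A^*A$ and $H=G-I$. Subscripts that are sets denote submatrices and subvectors, and subvectors are extended by zero when needed. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

The support $S$ of $\rho$, of size $M\ge1$, and the moduli $|\rho_i|$ are deterministic. The phases $\rho_i/|\rho_i|$, $i\in S$, are independent and uniform on the unit circle. Put
$$\rho_{\min}=\min_{i\in S}|\rho_i|,\qquad \gamma=\rho_{\min}^2/\|\rho\|_\infty^2 .$$
With additive noise $\nu$, the field is $b=A\rho+\nu$.

### 2.2 Cross correlation data

The matrix $B=bb^*$ determines $b$ up to a global phase. Its diagonal and one nonzero column suffice for this. Our results therefore hold for both kinds of data.

Suppose that the columns indexed by $T$ are linearly independent, and let $A_T^\dagger=G_{TT}^{-1}A_T^*$. Define
$$L_T=A_T^\dagger+A^*(I-A_TA_T^\dagger),\qquad g^T=\operatorname{diag}(L_TBL_T^*)\in\mathbb R^K,\tag{4}$$
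where the first term of $L_T$ is padded with zero rows. On $T$, the image $g^T$ consists of the least squares intensities. Off $T$, it is the back-projected intensity of the residual. In particular $g^\emptyset_j=a_j^*Ba_j$.

## 3 Sparsity limits and exact recovery

### 3.1 Arbitrary supports

We begin with the known guarantee for thresholding.

**Theorem 1** (cf. [3]). *Let $\nu=0$. With probability at least $1-4K\exp(-\gamma N/(16\Delta^2M))$, the $M$ largest entries of $g^\emptyset$ are those indexed by $S$.*

Indeed, $a_j^*b=\rho_j+(H\rho)_j$. Hoeffding's inequality for the real and imaginary parts gives $\|H\rho\|_\infty<\rho_{\min}/2$ with the stated probability.

Thus $M\le c\gamma N/(\Delta^2\ln K)$ is always enough. The next theorem shows that this order in $N$ is optimal. A *decoder* is any measurable, possibly randomized, map from $b$ to subsets of $\{1,\dots,K\}$. It may depend on $A$, $M$ and $\gamma$. We write $\mathcal F$ for the unitary Fourier matrix of order $N$.

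**Theorem 2.** *There are absolute constants $C$ and $N_0$ with the following property. Let $N\ge N_0$ be a power of two and let $A=[\,I\mid\mathcal F\,]$, so that $K=2N$ and $\Delta=1$. There is $M\le CN/\ln N$ such that, for every decoder $D$, some support $S$ of size $M$ and some moduli with $\gamma=1/4$ satisfy*
$$\mathbb P\big(D(A\rho)=S\big)\le CN^{-1/4}.$$

The proof is in Appendix A.1. The Noise Collector is a randomized decoder, and $CN/\ln N\le\alpha N/\sqrt{\ln N}$ for large $N$. Hence Theorem 2 contradicts [1, Theorem 3].

Two steps of the proof in [1] explain the discrepancy. The estimate of the term called $\Theta_m^2$ there uses $M/N\lesssim1/\ln N$, which is not assumed. Also, the sub-Gaussian Hanson–Wright bound [1, Theorem 5] is false. For $M$ random signs, $\sum_{i\ne j}X_iX_j$ equals $M(M-1)$ with probability $2^{1-M}$, whereas that bound allows only $2\exp(-M(M-1)/32)$.

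### 3.2 Nearly orthonormal supports

The supports used for Theorem 2 become linearly dependent when one column is added. We exclude this by a condition on the support. Fix $\eta=10^{-4}$, and call a set $T$ *nearly orthonormal* if
$$\|A_T^*A_T-I\|\le\eta.\tag{5}$$
We impose (5) only on $S$. The matrix $A$ may have a large norm, and it may have null vectors with $O(\sqrt N)$ nonzero entries.

Decompose the noise as $\nu=A_S\rho'+\nu^\perp$ with $A_S^*\nu^\perp=0$. We require
$$\max\big(\|\rho'\|_\infty,\ \|A^*\nu^\perp\|_\infty\big)\le\rho_{\min}/100.\tag{6}$$

**Theorem 3.** *For every $\gamma\in(0,1]$ there are constants $\alpha=\alpha(\gamma)>0$ and $c=c(\gamma)>0$ with the following property. Let $A$ and $\rho$ be as in Section 2, let $S$ be nearly orthonormal, and suppose that*
$$M\ln(eK/M)\le\alpha N/\Delta^2.\tag{7}$$
*Then, with probability at least $1-\exp(-c\sqrt N/\Delta)$, the following holds for all noise vectors satisfying (6). The algorithm of Section 4, with input $A,B,M,\gamma$, stops after at most $10^8KM^3/\gamma^2$ updates and returns $S$.*

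The proof is in Appendix A.2. For bounded $\Delta$ and fixed $\gamma$, condition (7) gives the range (3). Since (5) forces $M\le N$, the order is optimal when $K=O(N)$. Without noise, the whole matrix $X$ is then recovered from $X_{SS}=A_S^\dagger B(A_S^\dagger)^*$.

Condition (5) holds for every subset of an orthonormal basis contained in $A$, however structured. It is also typical at linear sparsity. If $\|A\|$ and $\Delta$ are bounded, all but a vanishing fraction of the supports of any size $M\le c'N$ satisfy it, for a small constant $c'$. This is the random paving theorem of Bourgain and Tzafriri; see [8, Theorem 5 and Proposition 4]. Our proofs do not use this fact.

For complex white Gaussian noise of variance $\sigma^2$ per entry, (6) concerns $K$ Gaussian variables of variance at most $2\sigma^2$. It holds with high probability when $\sigma^2\ln K$ is a sufficiently small multiple of $\rho_{\min}^2$.

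## 4 Algorithmic implementation

The algorithm looks for the indicator vector $\mathbf 1_S$ in the polytope
$$\mathcal P=\Big\{w\in[0,1]^K:\ \sum_jw_j\le M\Big\}.$$
Start from $w=0$, set $\theta=10^{-4}\gamma/(M\sqrt K)$, and repeat the following steps with
$$T=T(w)=\{j:\ w_j\ge0.99\}.$$

* **(a)** If some unit vector $h$ satisfies $\sum_jw_j|a_j^*h|^2>1+2\eta$, set $g_j=-|a_j^*h|^2$.
* **(b)** Otherwise, if some unit vector $v$ supported on $T$ satisfies $\|Av\|^2<0.95$, set $g_j=-|v_j|^2$.
* **(c)** Otherwise, set $g=g^T$. If $|T|=M$, $T$ is nearly orthonormal, and $\min_{j\in T}g_j>\max_{j\notin T}g_j$, stop and return $T$.

Unless the algorithm has stopped, update
$$w\leftarrow\Pi_{\mathcal P}\big(w+\theta g/\|g\|\big),\tag{8}$$
where $\Pi_{\mathcal P}$ is the Euclidean projection.

### 4.1 Mechanism and cost

Test (a) prevents wrong columns from gaining much weight unless the true columns that they imitate lose weight. The remaining danger is that missed sources create false peaks in $g^T$. By incoherence, this takes at least of order $1/\mu$ missed sources. On sets that large the random phases average out, uniformly over all choices that the algorithm can make. As a result, the direction $g$ always points toward $\mathbf 1_S$.

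Several ingredients are borrowed. Using a violated eigenvalue bound to separate the current weights from an unknown indicator is an idea from robust statistics [9]. The statistic in (4) is the one used in hard thresholding pursuit [10]. The update (8) is a perceptron step, and we count the updates by the usual margin argument [11].

The vectors in (a) and (b) can be found by Gaussian elimination. In exact arithmetic, one update costs $O(KN^2)$ operations and one sort. The total cost is polynomial, although our bound is far above the cost reported in [1] for the Noise Collector. Any lower bound on $\gamma$ may be used in place of $\gamma$ throughout. Without noise, $M$ need not be known (Remark 1).

## 5 An example

Let $N=mn$ and $A=[\,I\mid\mathcal F\,]$. Denote the columns of $I$, the spikes, by $\delta_t$ for $0\le t<N$. The columns of $\mathcal F$ include
$$\varphi_l(t)=N^{-1/2}\exp(2\pi\mathrm i\,lt/n),\qquad 0\le l<n.$$
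For $0\le r<n$ let $C_r=\{r,r+n,\dots,r+(m-1)n\}$. The Dirac comb identity, familiar from [12], reads
$$\sum_{t\in C_r}\delta_t=\sum_{l=0}^{n-1}c_{r,l}\,\varphi_l,\qquad c_{r,l}=\sqrt{m/n}\,\exp(-2\pi\mathrm i\,lr/n).\tag{9}$$
The vectors $c_r=(c_{r,l})_l$ are orthogonal, and $\|c_r\|^2=m$.

**Theorem 4.** *Let $2\le m\le(\ln N)/20$. Let $\rho$ have unit moduli on the $M=N/m$ columns $\varphi_0,\dots,\varphi_{n-1}$, and let $\nu=0$. With probability tending to one as $N\to\infty$, the largest entry of $g^\emptyset$ lies outside $S$, and $\rho$ does not minimize the $\ell_1$ norm among the solutions of (1).*

The proof is in Appendix A.3. This support is orthonormal, and (7) holds once $m$ exceeds an absolute constant. So between $M=20N/\ln N$ and a constant multiple of $N$, both standard methods fail on it, while the algorithm of Section 4 succeeds.

## 6 Conclusions

With random phases, coherence $O(1/\sqrt N)$ and no condition on the support, exact recovery is limited to sparsity of order $N/\ln N$. On every nearly orthonormal support, polynomial-time recovery extends to order $N/\ln(eK/N)$. Theorem 2 shows that some additional condition is necessary, but not that (5) is the weakest one. We have not optimized $\eta$, and we do not know whether an arbitrary bound on the condition number of $A_S$ would suffice.

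## Appendix A. Proofs of the theorems

### A.1 Proof of Theorem 2

We use the notation of Section 5. Let $m$ be the largest power of two not exceeding $c_0\ln N$, where $c_0$ is an absolute constant chosen below. Put $n=N/m$ and $R=\lceil\sqrt N\rceil$. For large $N$ we have $m\ge2$, $m^2\le n$ and $R<n$.

**A random signal.** Fix a smooth radial function $\psi\ge0$ on $\mathbb C$ that is positive exactly on $1/2<|z|<1$ and satisfies $\int\psi^2=1$. Draw the following independently.

* Each $\varphi_l$ receives a coefficient $y_l$ with density $\psi^2$.
* For $1\le r\le R$, a label $\sigma_r$ is uniform on $\{0,1\}$. The spike at $r+\sigma_rn$ receives a coefficient $t_r$ that is uniform on the circle $|t|=1/2$. The spike at $r+(1-\sigma_r)n$ receives zero. The other $m-2$ spikes of $C_r$ receive coefficients $x_{r,j}$ with density $\psi^2$.
* The spike at $0$ receives a uniform coefficient of modulus one.

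All other coefficients vanish. The labels determine the support, and distinct label vectors give distinct supports. We always have $\gamma=1/4$ and
$$M=n+R(m-1)+1\le CN/\ln N.$$
Given the labels and the moduli, the phases are independent and uniform. By averaging, it suffices to show that every deterministic decoder succeeds on this random signal with probability $O(N^{-1/4})$.

**Signals with the same data.** The parameters have density
$$p=\prod_{r,j}\psi^2(x_{r,j})\prod_l\psi^2(y_l).$$
The reference measure is Lebesgue measure in $(x,y)$ times the uniform law of the other variables. Let $\Psi_r$ flip $\sigma_r$ and send
$$t_r\mapsto-t_r,\qquad x_{r,j}\mapsto x_{r,j}-t_r,\qquad y\mapsto y+t_rc_r.$$
This is an involution that preserves the reference measure. It subtracts $t_r$ from every spike coefficient on $C_r$, so by (9) it leaves $b$ unchanged.

Let $\mathcal E$ be the set of parameters for which the decoder returns the support given by the labels. On $\Psi_r\mathcal E$ it returns the support in which exactly the $r$th label is wrong. The sets $\Psi_r\mathcal E$ are therefore disjoint. With $\ell_r=(p\circ\Psi_r/p)^{1/2}$ on $\{p>0\}$, we obtain
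$$1\ge\sum_{r=1}^R\mathbb P(\Psi_r\mathcal E)\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{r=1}^R\ell_r^2\Big].\tag{10}$$

**The sum in (10) is large.** The function $\Theta(h)=\int\psi(z)\psi(z+h)\,dz$ is smooth and radial, with $\Theta(0)=1$ and $\Theta(1/2)>0$. Hence $\ln\Theta(h)=-J|h|^2+O(|h|^4)$ near zero, for a constant $J$. Conditioning on $t_r$ gives
$$a:=\mathbb E\ell_r=\Theta(1/2)^{m-2}\exp\big(-Jm/4+O(m^2/n)\big)\ge\exp(-C_0m),$$
with $C_0$ absolute. Take $c_0=1/(8C_0)$, so that $a\ge N^{-1/8}$.

For $r\ne s$, orthogonality gives $\|t_rc_r-t_sc_s\|^2=m/2$. Consequently
$$\mathbb E\ell_r\ell_s\le\Theta(1/2)^{2(m-2)}\,\mathbb E\prod_l\Theta(t_rc_{r,l}-t_sc_{s,l})=a^2\big(1+O(m^2/n)\big).$$
Also $\mathbb E\ell_r^2\le1$. By Chebyshev's inequality, $R^{-1}\sum_r\ell_r\ge a/2$ outside an event of probability at most
$$\frac4{Ra^2}+O(m^2/n)=O(N^{-1/4}).$$
Outside that event, $\sum_r\ell_r^2\ge Ra^2/4\ge N^{1/4}/4$. Now (10) gives $\mathbb P(\mathcal E)=O(N^{-1/4})$. $\square$

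### A.2 Proof of Theorem 3

The algorithm is invariant under scaling of $B$, so we may assume $\gamma\le|\rho_i|^2\le1$ on $S$. We take $\alpha\le1/4$. For $v\in\mathbb C^S$ define
$$\Phi(v)=\sum_{i\in S}\big(\operatorname{Re}(\bar\rho_iv_i)-\eta|\rho_i|^2\big)_+,\qquad \Phi_0(v)=\frac1\pi\sum_{i\in S}\big(|\rho_i||v_i|-\eta|\rho_i|^2\big)_+ .$$
Randomness enters only through the following lemma, which is proved in Appendix A.4.

**Lemma 1.** *Let $\zeta=10^{-5}\gamma$, and suppose that (7) holds with $\alpha(\gamma)$ small enough. With probability at least $1-\exp(-c(\gamma)/\mu)$, we have*
$$\Phi(v)\le\Phi_0(v)+\zeta n\tag{11}$$
*for every integer $1\le n\le M$ and every $v=G_{SS^c}u$ with $\|u\|_1\le2n$ and $\|v\|^2\le2n$.*

From now on we fix phases for which this conclusion holds, and a noise vector satisfying (6).

**Lemma 2.** *Suppose that $w\in\mathcal P$ triggers neither (a) nor (b), and that $T=T(w)\ne S$. Then*
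$$\langle g^T,\mathbf 1_S-w\rangle\ge\gamma/1000,\qquad\|g^T\|\le4M\sqrt K.$$

**Proof.** Introduce the seminorms
$$\|x\|_{\rm in}^2=\sum_{i\in S}(1-w_i)|x_i|^2,\qquad\|x\|_{\rm out}^2=\sum_{j\notin S}w_j|x_j|^2.$$
With $z=L_Tb$ we have $g_j^T=|z_j|^2$, and hence
$$\langle g^T,\mathbf 1_S-w\rangle=\|z\|_{\rm in}^2-\|z\|_{\rm out}^2.\tag{12}$$

Put $F=S\setminus T$, $k=\sum_{i\in S}(1-w_i)$ and $E=\|\rho\|_{\rm in}^2$. Then
$$\sum_{j\notin S}w_j\le k,\qquad0.01\le k\le M,\qquad\gamma k\le\rho_{\min}^2k\le E\le k,\qquad\|\rho_F\|^2\le100E.\tag{13}$$
The first inequality is $\sum_jw_j\le M$. For the bound $k\ge0.01$, note that either $F$ is nonempty or some $j\notin S$ has $w_j\ge0.99$.

Since neither test is triggered,
$$\sum_jw_ja_ja_j^*\preceq(1+2\eta)I,\qquad0.95\,I\preceq G_{TT}\preceq1.011\,I.\tag{14}$$
The upper bound on $G_{TT}$ follows from the first inequality, because $(1+2\eta)/0.99<1.011$.

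*Step 1: a deterministic bound.* Let $x$ be supported on $S$. Apply the first inequality in (14) to the vector $Ax$, and use $\|H_{SS}\|\le\eta$. This gives
$$\|Hx\|_{\rm out}^2\le(1+2\eta)(1+\eta)\|x\|^2-\sum_{i\in S}w_i|x_i+(Hx)_i|^2.$$
The last sum is at least $\sum_{i\in S}w_i|x_i|^2-2\eta\|x\|^2$. Therefore
$$\|Hx\|_{\rm out}^2\le\sum_{i\in S}\omega_i|x_i|^2,\qquad\omega_i:=1-w_i+6\eta.\tag{15}$$
Equivalently, the matrix $(\sqrt{w_j}\,G_{ji}/\sqrt{\omega_i})_{j\notin S,\,i\in S}$ is a contraction.

*Step 2: the gain from the phases.* Let $Q=\|H\rho_F\|_{\rm out}^2$. By (13) and (15), $Q\le1.06E$. Define
$$u_j=w_j(H\rho_F)_j\quad(j\notin S),\qquad v=G_{SS^c}u.$$
The adjoint of the contraction in Step 1 gives
$$\sum_{i\in S}|v_i|^2/\omega_i\le Q.\tag{16}$$
In particular $\|v\|^2\le(1+6\eta)Q\le2k$. By Cauchy–Schwarz, $\|u\|_1\le\sqrt{kQ}\le2k$.

We may thus apply (11) with $n=\lceil k\rceil$. Since $n\le100k$, we have $\zeta n\le0.001E$. It follows that
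$$Q=\sum_{i\in F}\operatorname{Re}(\bar\rho_iv_i)\le\eta\|\rho_F\|^2+\Phi(v)\le0.011E+\Phi_0(v).$$
To bound $\Phi_0(v)$, use
$$|\rho_i||v_i|\le\frac{\omega_i|\rho_i|^2}{2\pi}+\frac{\pi|v_i|^2}{2\omega_i}.$$
Since $6\eta/(2\pi)\le\eta$, this and (16) yield $\Phi_0(v)\le E/(2\pi^2)+Q/2$. Hence
$$Q\le(\pi^{-2}+0.022)E\le E/8.\tag{17}$$

*Step 3: the least squares error.* Write $\tilde\rho=\rho+\rho'$ and $q=A^*\nu^\perp$, so that $q_S=0$. Set
$$f=H\tilde\rho_F+q,\qquad\xi=G_{TT}^{-1}f_T,$$
with $\xi=0$ if $T$ is empty. Then $A_T^\dagger b=\tilde\rho_{S\cap T}+\xi$. Since $z=A^*b-HA_T^\dagger b$, we get
$$z=\tilde\rho+f-H\xi.\tag{18}$$

By (6), $|\rho_i'|\le|\rho_i|/100$ on $S$ and $\|q\|_\infty\le\rho_{\min}/100$. Using (13), (15) and (17), we find
$$\|f\|_{\rm out}\le\big(8^{-1/2}+0.01\sqrt{1.06}+0.01\big)\sqrt E\le0.375\sqrt E,$$
$$\|f_S\|\le\eta\|\tilde\rho_F\|\le0.002\sqrt E.$$
Thus $\|f_T\|^2\le\|f_S\|^2+\|f\|_{\rm out}^2/0.99\le0.38^2E$, and (14) gives $\|\xi\|\le0.4\sqrt E$.

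Let $h=A\xi$. For $j\notin T$ we have $(H\xi)_j=a_j^*h$. By (14),
$$\|(H\xi)_T\|\le0.05\|\xi\|,\qquad\|h\|^2\le1.011\|\xi\|^2,\qquad\|A_T^*h\|^2\ge0.95\|h\|^2.$$
Since $\|A_S\|^2\le1+\eta$, it follows that
$$\|H\xi\|_{\rm in}^2\le0.05^2\|\xi\|^2+(1+\eta)\|h\|^2\le1.01^2\|\xi\|^2.$$
Subtracting the terms $j\in T$ from the first inequality in (14) gives
$$\|H\xi\|_{\rm out}^2\le0.05^2\|\xi\|^2+(1+2\eta-0.99\cdot0.95)\|h\|^2\le0.26^2\|\xi\|^2.$$

*Step 4: conclusion.* Insert these estimates in (18):
$$\|z\|_{\rm in}\ge(0.99-0.002-0.404)\sqrt E\ge0.58\sqrt E,$$
$$\|z\|_{\rm out}\le(0.375+0.104)\sqrt E\le0.48\sqrt E.$$
By (12) and (13), the inner product is at least $E/10\ge\gamma/1000$.

Finally, $|T|\le M/0.99$, $E\le M$ and $\mu^2M\le1/4$. So (18) gives
$$\|z\|_\infty\le1.02+1.01\mu M+\mu\sqrt{|T|}\,\|\xi\|\le2\sqrt M,$$
which proves the bound on $\|g^T\|$. $\square$

We now complete the proof of Theorem 3.

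**The stopping rule is correct.** If step (c) is reached with $T=S$, then $L_Sb=\rho+\rho'+A^*\nu^\perp$, and the algorithm stops by (6). Suppose instead that it stops with $T\ne S$. Since $T$ is nearly orthonormal and has size $M$, Lemma 2 applies to the weight vector $\mathbf 1_T$. It gives $\sum_{j\in S}g_j^T>\sum_{j\in T}g_j^T$. This is impossible, because $T$ carries the $M$ largest entries of $g^T$.

**Every update makes progress.** We claim that each direction used in (8) is nonzero and satisfies
$$\langle g,\mathbf 1_S-w\rangle\ge\theta\|g\|.\tag{19}$$

In case (a), the inner product exceeds $(1+2\eta)-\|A_S^*h\|^2\ge\eta$, while $\|g\|\le\sqrt K$.

In case (b), test (a) was not triggered, so $\Gamma=1.011\,I-G_{TT}$ is positive semidefinite. We have $v^*\Gamma v>0.061$, while (5) gives $v_{S\cap T}^*\Gamma v_{S\cap T}\le0.0111$. The triangle inequality for $\|\Gamma^{1/2}\cdot\|$ yields
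$$\|v_{S^c}\|\ge\frac{\sqrt{0.061}-\sqrt{0.0111}}{\sqrt{1.011}}\ge0.14.$$
The inner product is therefore at least $0.99-(1-0.14^2)>0.009$, while $\|g\|\le1$.

In case (c), an update occurs only if $T\ne S$, and Lemma 2 applies. This proves (19).

Projection onto $\mathcal P$ does not increase the distance to $\mathbf 1_S\in\mathcal P$. By (19), each update lowers $\|w-\mathbf 1_S\|^2$ by at least $\theta^2$. The initial value is $M$, so there are at most $M/\theta^2=10^8KM^3/\gamma^2$ updates. $\square$

**Remark 1.** If $\nu=0$ and $M$ is unknown, run the algorithm with $M'=1,2,\dots$, and abandon any run that exceeds its bound on the number of updates. Accept the first output $T$ for which $g^T$ vanishes off $T$. Lemma 2 with $w=\mathbf 1_T$ excludes every such $T\ne S$ of size at most $M$. The run with $M'=M$ returns $S$, which is accepted.

### A.3 Proof of Theorem 4

Let $\epsilon_l$ be the coefficient of $\varphi_l$. For $0\le r<n$ we have $b(r)=m^{-1/2}Z_r$, where
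$$Z_r=n^{-1/2}\sum_l\epsilon_l\exp(2\pi\mathrm i\,lr/n).$$
We bound $\max_r|Z_r|$ from below by the exponential moment method of Salem and Zygmund [13].

Let $Y_r=\exp(\sqrt{\ln n}\,\operatorname{Re}Z_r)$. For a uniform phase $\epsilon$ and small $s\in\mathbb C$,
$$\mathbb E\exp(\operatorname{Re}(s\epsilon))=\exp\big(|s|^2/4+O(|s|^4)\big).$$
Together with orthogonality of the exponentials, this gives, uniformly in $r\ne r'$,
$$\mathbb EY_r\sim n^{1/4},\qquad\mathbb EY_rY_{r'}\sim n^{1/2},\qquad\mathbb EY_r^2\sim n.$$
By Chebyshev's inequality, $n^{-1}\sum_rY_r\ge n^{1/4}/2$ with probability tending to one. On this event $\max_r|Z_r|^2\ge(\ln n)/16-O(1)$, which exceeds $m$ for large $N$. So $|b(r)|>1$ for some $r$.

The entry of $g^\emptyset$ at the spike $\delta_r$ is $|b(r)|^2>1$, while the entries on $S$ equal one. This proves the first assertion.

For the second, let $\beta=b(r)/|b(r)|$ and $s>0$. Give each spike of $C_r$ the coefficient $s\beta$, and replace $\epsilon_l$ by $\epsilon_l-s\beta c_{r,l}$. By (9) the data are unchanged. Since $\sum_l\bar\epsilon_lc_{r,l}=m\overline{b(r)}$, the new $\ell_1$ norm is
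$$n+ms\big(1-|b(r)|\big)+O(s^2).$$
For small $s$ this is less than $\|\rho\|_1=n$. $\square$

### A.4 A uniform averaging inequality for random phases

We prove Lemma 1 by discretizing with Maurey's empirical method [14]. The approximation has to be accurate only on most coordinates, a device also used in [15].

Put $\tau=\eta\sqrt\gamma$. Every summand of $\Phi$ and $\Phi_0$ is a nonnegative $1$-Lipschitz function of $v_i$ that vanishes for $|v_i|\le\tau$. It therefore lies in $[0,(|v_i|-\tau)_+]$. For $x,y\ge0$ we have $(x\cos\phi-y)_+\le(x-y)_+(\cos\phi)_+$, and $(\cos\phi)_+$ has mean $1/\pi$. Hence
$$\mathbb E\Phi(v)\le\Phi_0(v)\quad\text{for each deterministic }v.\tag{20}$$

Fix $n$, and let $u$ and $v$ be as in the lemma. If $2n\mu\le\tau$, then $\|v\|_\infty\le\tau$ and $\Phi(v)=0$. So assume $n>\tau/(2\mu)$, and set
$$m=\big\lceil C_1\mu^2n^{3/2}M^{1/2}\big\rceil,$$
where $C_1\ge4/\tau^2$ will depend only on $\gamma$. The quantity inside the ceiling is at least one, so $m$ is at most twice that quantity.

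**Approximation.** We have $\|\operatorname{Re}u\|_1+\|\operatorname{Im}u\|_1\le3n$. Thus $v$ is a convex combination of zero and the vectors
$$3n\beta\,G_{Sj},\qquad j\notin S,\quad\beta\in\{\pm1,\pm\mathrm i\}.\tag{21}$$
Draw $m$ independent samples according to this combination. Let $v'$ be their average and let $d=v'-v$. We write $\mathbb E'$ for expectation over the samples.

The entries of the vectors (21) have modulus at most $3n\mu$. Expanding the second and fourth moments gives
$$\mathbb E'|d_i|\le\sigma,\qquad\mathbb E'|d_i|^4\le7\sigma^4,\qquad\sigma^2:=\frac{9n^2\mu^2}m\le\frac9{C_1}\sqrt{\frac nM}.$$
The set $U=\{i:|v_i|>\tau/2\}$ has at most $8n/\tau^2$ elements. Define
$$Z=\sum_{i\in U}|d_i|+(2/\tau)^3\sum_{i\in S}|d_i|^4.$$
For $C_1=C_1(\gamma)$ large enough,
$$\mathbb E'Z\le\Big(\frac{24}{\tau^2\sqrt{C_1}}+\frac{4536}{\tau^3C_1^2}\Big)n\le\frac{\zeta n}4.$$
Fix a realization with $Z\le\zeta n/4$.

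For $i\notin U$, the $i$th summands vanish at both $v$ and $v'$ unless $|d_i|>\tau/2$. In that case $|d_i|\le(2/\tau)^3|d_i|^4$. Therefore, for every choice of phases,
$$|\Phi(v)-\Phi(v')|\le\zeta n/4,\qquad|\Phi_0(v)-\Phi_0(v')|\le\zeta n/4.\tag{22}$$
Moreover $(|v_i'|-\tau)_+\le|v_i|+(|d_i|-\tau)_+$ and $(|d_i|-\tau)_+^2\le|d_i|^4/\tau^2$. Hence
$$\sum_{i\in S}(|v_i'|-\tau)_+^2\le2\|v\|^2+2Z\le5n.\tag{23}$$

**Counting.** Let $\mathcal V_n$ be the set of averages of $m$ vectors, each zero or of the form (21), for which the left side of (23) is at most $5n$. This set does not depend on the phases, and $|\mathcal V_n|\le\binom{4K+m}m$.

Condition (7) says that $\mu^2M\ln(eK/M)\le\alpha$. For small $\alpha$ it gives
$$a:=m/n\le2C_1\mu^2M\sqrt{n/M}\le2C_1\alpha\le1.$$
In particular $m\le K$. Using $\sqrt x\ln(1/x)\le1$ on $(0,1]$, we obtain
$$\frac{\ln|\mathcal V_n|}n\le a\ln\frac{5eK}M+a\ln\frac Mn+a\ln\frac1a\le8C_1\alpha+\sqrt{2C_1\alpha}\le\frac{\zeta^2}{20},$$
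provided that $\alpha(\gamma)$ is small enough.

**Union bound.** For each $v'\in\mathcal V_n$, Hoeffding's inequality with (20) and (23) gives
$$\mathbb P\big(\Phi(v')>\Phi_0(v')+\zeta n/2\big)\le\exp(-\zeta^2n/10).$$
If none of these events occurs, then (22) implies (11). The total failure probability is at most
$$\sum_{\tau/(2\mu)<n\le M}\exp(-\zeta^2n/20)\le C_2(\gamma)\exp\Big(-\frac{\zeta^2\tau}{40\mu}\Big).$$
The sum is empty unless $\mu M>\tau/2$, and in that case $\mu<2\alpha/\tau$. Decreasing $\alpha$ once more absorbs $C_2(\gamma)$, and the lemma follows with $c=\zeta^2\tau/80$. $\square$

## References

[1] M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka, Fast signal recovery from quadratic measurements, arXiv:2010.07012; *IEEE Trans. Signal Process.* 69 (2021), 2042–2055.

[2] M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka, The Noise Collector for sparse recovery in high dimensions, *Proc. Natl. Acad. Sci. USA* 117 (2020); arXiv:1908.04412.

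[3] K. Schnass and P. Vandergheynst, Average performance analysis for thresholding, *IEEE Signal Process. Lett.* 14 (2007), 828–831.

[4] J. A. Tropp, On the conditioning of random subdictionaries, *Appl. Comput. Harmon. Anal.* 25 (2008), 1–24.

[5] J. A. Tropp, The sparsity gap: uncertainty principles proportional to dimension, arXiv:1003.0415.

[6] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, A linear sparsity guarantee on random supports for subsampled unitary matrices, arXiv:2612.01557.

[7] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, A projection criterion for Gaussian phase transitions in basis pursuit, arXiv:2612.44452.

[8] J. A. Tropp, The random paving property for uniformly bounded matrices, *Studia Math.* 185 (2008); arXiv:math/0612070.

[9] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart, Robust estimators in high dimensions without the computational intractability, *Proc. FOCS* (2016).

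[10] S. Foucart, Hard thresholding pursuit: an algorithm for compressive sensing, *SIAM J. Numer. Anal.* 49 (2011), 2543–2563.

[11] A. B. J. Novikoff, On convergence proofs on perceptrons, *Proc. Symp. Mathematical Theory of Automata* (1962), 615–622.

[12] D. L. Donoho and P. B. Stark, Uncertainty principles and signal recovery, *SIAM J. Appl. Math.* 49 (1989), 906–931.

[13] R. Salem and A. Zygmund, Some properties of trigonometric series whose terms have random signs, *Acta Math.* 91 (1954), 245–301.

[14] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle* (1980–1981), exposé 5.

[15] I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, *Proc. SODA* (2016).
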